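# Error floors of interleaved probe storage codes: when is independent jitter the best?

Claude

*Autonomous unpublished manuscript*

**Abstract.** All probes of a probe storage array share one positioning error, so a reliable code must be interleaved over several readings of the array. An ideal interleaver makes the errors at these readings independent. We ask whether independence is the best one can hope for. We assume a Gaussian pulse, jointly Gaussian one-axis jitter of given strength and a large array. We compare all correlation matrices of $M$ readings by the weak-noise error floor exponent of the best code of rate $R$, where $RM$ is not an integer.

For $R\ge 0.683$ independent jitter is optimal at every depth $M$, and it is the only optimum if $(1-R)M>1$. For $R\le 1/5$ and $M$ divisible by three, a stationary correlated jitter is strictly better. The largest factor by which correlations can raise the exponent is of order $\min(M,1/R)$. The exact optimum at intermediate rates remains open.

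The high rate result follows from a new sharp plank theorem. Given $M$ real unit vectors and $k\le 0.317M+1$, some unit vector has an inner product of modulus at least $1/\sqrt k$ with $k$ of them.

## I. Introduction

A probe storage device such as the Millipede [2] writes and reads with several thousand sharp tips mounted on one array. The array moves as a whole, so a positioning error weakens the signals of all probes at once. Hambrey, Parnell and Zaboronski [1] modelled this effect by the global jitter channel. They showed that a code confined to a single reading of a large array has an error floor: its block error rate decays at best as a fixed power $\sigma^\gamma$ of the noise strength $\sigma$. Their remedy was to interleave over many readings. Since the positioning loop correlates the jitter in time, they estimated the necessary depth by counting independent groups of readings.

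This estimate treats correlation as a loss and independent jitter as the ideal. The designer, however, has some control over the correlations, both through the feedback loop and through the choice of readings which form a block. The aim of this paper is to find out whether independence is the right target.

For Rayleigh block fading there is little to decide. A deep fade is a small value of a Gaussian variable, and all non-singular correlation matrices give the same diversity order, namely the Singleton bound [3], [4]. In the global jitter channel a deep fade is a *large* value of a Gaussian variable, of either sign. The correlations therefore enter the exponent itself. We will see that maximising the exponent amounts to covering a sphere several times by zones of the smallest possible width.

The single covering problem is Fejes Tóth's zone conjecture, proved by Jiang and Polyanskii [5] and again by Ortega-Moreno [6]. It corresponds to codes of rate below $1/M$, where $M$ is the interleaving depth. Kunisky [7] has related it to the smallest modulus of a Gaussian vector. Storage codes have high rates and lead to coverings of high multiplicity, for which we know of no earlier sharp result. The multiplicity of zone arrangements is bounded from above in [8], and Gaussian order statistics are compared up to constant factors in [9].

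Our main result solves the covering problem, including the case of equality, whenever the multiplicity is at least $0.683$ times the number of zones. For the Gaussian model of [1], in the limit of weak noise, it shows that no correlation improves the error floor exponent of codes of rate $R\ge0.683$. This range includes the rate $0.8$ used in [1]. Some restriction on the rate is necessary, since we also construct correlations which beat ideal interleaving at low rates.

Section II describes the model, and Section III expresses the error floor exponent in geometric terms. Section IV proves the main result. Section V constructs jitter which is better than independent, and Section VI finds the best exponent at every rate up to an absolute constant. Section VII summarises the results and the open cases. Two technical derivations are given in the Appendices.

## II. Channel Model

A code block occupies $M$ readings of an array of $N$ probes. As in [1], the output of probe $i$ at reading $t$ is

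$$r_t^{(i)}=p(J_t)\,a_t^{(i)}+\sigma n_t^{(i)},\qquad p(J)=e^{-J^2/W^2}. \tag{1}$$

Here $a_t^{(i)}\in\{0,1\}$ is the stored bit, and the $n_t^{(i)}$ are independent standard Gaussian variables. The jitter $(J_1,\dots,J_M)$ is independent of the data and the noise. It is a centred Gaussian vector with covariance $\sigma_J^2\Sigma$, where $\Sigma$ is positive semidefinite with unit diagonal. The readings need not be consecutive, and ideal interleaving corresponds to $\Sigma=I$. Throughout, $W$ and $\sigma_J$ are fixed and $\gamma=W^2/2\sigma_J^2$.

A code of rate $R\in(0,1)$ is a set of at least $2^{RNM}$ equiprobable words in $\{0,1\}^{NM}$. Neither the encoder nor the decoder observes the jitter. Let $\Pr^*(SE)$ be the smallest probability of sector (block) error over all such codes and all decoders. We assume that $RM$ is not an integer and put

$$m=\lceil RM\rceil,\qquad k=M-m+1=\lceil(1-R)M\rceil. \tag{2}$$

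Thus $m$ readings are needed to hold the data, and $k$ is the smallest number of readings whose loss is fatal.

Choose unit vectors $v_1,\dots,v_M\in\mathbb R^M$ with $\langle v_s,v_t\rangle=\Sigma_{st}$. Then we may write $J_t=\sigma_J\langle\mathbf g,v_t\rangle$, where $\mathbf g$ is a standard Gaussian vector. The letter $g$ will denote a standard Gaussian scalar.

## III. The error floor of interleaved codes

A reading is lost when $p(J_t)$ falls to the level of $\sigma$, which requires $|J_t|\gtrsim W\sqrt{\ln(1/\sigma)}$. For weak noise, the most likely way to lose $k$ readings is given by the shortest vector $\mathbf g$ which causes such a loss. This suggests the definition

$$D_k(\Sigma)=\min\{\|x\|^2:\ |\langle x,v_t\rangle|\ge1\text{ for at least }k\text{ values of }t\}. \tag{3}$$

The minimum depends on $\Sigma$ only, because $x$ can be projected onto the span of the $v_t$. In Appendix A we show that there is $N_0=N_0(M,R)$ such that

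$$\lim_{\sigma\to0}\frac{\log\Pr^*(SE)}{\log\sigma}=\gamma D_k(\Sigma)\qquad\text{uniformly in }N\ge N_0. \tag{4}$$

We call this limit the error floor exponent. Its derivation is a routine combination of block fading arguments [3], [4] with the description of Gaussian tails by quadratic programs [10].

For $M=1$ we recover the exponent $\gamma$ of [1]. For ideal interleaving,

$$D_k(I)=k.$$

As a second example, take Gauss–Markov jitter with correlation length $L$, so that $\Sigma_{st}=\rho^{|s-t|}$ with $\rho=e^{-1/L}$. Then

$$D_k(\Sigma)=1+(k-1)\tanh\frac1{2L}. \tag{5}$$

The case $k=1$ is trivial. For $k\ge2$, let $T=(\rho^{|i-j|})_{i,j\le k}$ and $\lambda=(1,1-\rho,\dots,1-\rho,1)/(1+\rho)$. Then $T\lambda=(1,\dots,1)$, and $\Lambda=\sum_i\lambda_i$ equals the right hand side of (5). The point $x=\sum_{i\le k}\lambda_iv_i$ shows that $D_k\le\Lambda$. Conversely, suppose that $\epsilon_i\langle x,v_{t_i}\rangle\ge1$ for some $t_1<\dots<t_k$ and signs $\epsilon_i$. Since $|\Sigma_{t_it_j}|\le T_{ij}$,

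$$\Lambda\le\Big\langle x,\sum_i\lambda_i\epsilon_iv_{t_i}\Big\rangle\le\|x\|\sqrt\Lambda,$$

which proves (5). For this jitter, correlation is indeed a loss: each further unit of $D_k$ costs about $2L$ redundant readings.

To compare all correlation matrices, rewrite (3) as

$$D_k(\Sigma)^{-1/2}=\max_{\|z\|=1}\ \big(\text{the }k\text{-th largest of the numbers }|\langle z,v_t\rangle|\big). \tag{6}$$

Taking the $v_t$ to be the columns of $\Sigma^{1/2}$ shows that $D_k$ is continuous in $\Sigma$. Let $D_k^*$ be its maximum over all $M\times M$ correlation matrices. By (6), the zones $\{z:|\langle z,v_t\rangle|\le s\}$ cover every point of the unit sphere at least $m$ times if and only if $s\ge D_k(\Sigma)^{-1/2}$.

Three known theorems bear on $D_k^*$. Each holds for arbitrary unit vectors $v_1,\dots,v_n$.

- **The zone theorem** [5], [6]. In a real Euclidean space there is a unit vector $z$ with $|\langle z,v_t\rangle|\ge\sin(\pi/2n)$ for all $t$.
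- **Ball's complex plank theorem** [11]. In a complex Euclidean space there is a unit vector $z$ with $|\langle z,v_t\rangle|\ge n^{-1/2}$ for all $t$.
- **The strong polarization inequality** of Martínez and Ortega-Moreno [12]. In a real Euclidean space there is a unit vector $z$ with $\sum_t\langle z,v_t\rangle^{-2}\le n^2$.

Applied to $k$ of our vectors, the first gives a bound on $D_k^*$ of order $k^2$. If $M\ge2k-1$, the third gives $D_k^*<4k$ and the second gives $D_k^*\le2k-1$. For the latter, apply Ball's theorem to $2k-1$ of the vectors and choose the phase of $z$ so that its real and imaginary parts have equal norms. One of these parts, suitably scaled, serves $k$ of the vectors. None of these bounds decides whether the value $k$ can be beaten.

## IV. The optimality of independent jitter for high rate codes

Let $R_0=\Pr(|g|<1)=0.68268\ldots$. We will prove that for every $M$, every $k\ge1$ and every $M\times M$ correlation matrix $\Sigma$,

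$$\boxed{\ k-1<(1-R_0)M\quad\Longrightarrow\quad D_k(\Sigma)\le k.\ } \tag{7}$$

Moreover, **if $k\ge2$, then equality in (7) holds only for $\Sigma=I$.** By (2), the hypothesis of (7) is satisfied whenever $R\ge R_0$.

To motivate the proof, consider two extreme cases. If the $v_t$ crowd into a few dimensions, a random direction has a large inner product with many of them. If they are well spread out, one can try to satisfy the constraints in (3) one at a time, paying one unit of squared norm for each. The two cases are separated by the effective dimension

$$\omega=\max\Big\{\sum_tw_t:\ w_t\ge0,\ \sum_tw_tv_tv_t^{T}\preceq I\Big\}. \tag{8}$$

We start with the case $\omega\ge k$. The construction is a walk on the faces of the polyhedron

$$K=\{x:\ |\langle x,v_t\rangle|\le1\text{ for all }t\}.$$

Freezing constraints as they become tight is an idea from discrepancy theory [13], [14], and the trace count in step 4 below is that of Dvoretzky and Rogers [15]. The additional ingredient is to adjust the weights along the way, so that a suitable potential is always affine in the direction of motion.

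Call an index $t$ *tight* at $x$ if $|\langle x,v_t\rangle|=1$. For a set of indices $S$, let $H_S$ be the orthogonal complement of $\{v_t:t\in S\}$, and let $u_t$ be the projection of $v_t$ onto $H_S$. A *state* consists of a point $x\in K$, a set $S$ of at most $k$ indices tight at $x$, and weights $w_t\ge0$ such that

$$A(w):=\sum_tw_tu_tu_t^T\preceq I,\qquad \operatorname{tr}A(w)\ge k-|S|. \tag{9}$$

The potential of the state is

$$\Phi(x,w)=\|x\|^2+\sum_tw_t\big(1-\langle x,v_t\rangle^2\big). \tag{10}$$

We claim that for every state

$$D_k(\Sigma)\le\Phi(x,w). \tag{11}$$

All terms of the sum in (10) are non-negative, so (11) is clear if $|S|=k$. Otherwise we apply the following procedure.

1. **Input:** a state with $d:=k-|S|\ge1$.
2. **Change the weights.** Scale $w$ down so that $\operatorname{tr}A(w)=d$. Among the indices with $u_t\ne0$, let $s$ minimise $c_t=(1-\langle x,v_t\rangle^2)/\|u_t\|^2$. Let $w^*$ have the single non-zero entry $w_s^*=d/\|u_s\|^2$. Replace $w$ by a point of the segment $[w,w^*]$ at which the largest eigenvalue of $A$ equals $1$.
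3. **Move the point.** Let $e\in H_S$ be a unit eigenvector of $A(w)$ with eigenvalue $1$. Replace $x$ by an endpoint of the segment $K\cap(x+\mathbb Re)$ at which $\Phi$ is smallest.
4. **Freeze a constraint.** Add to $S$ an index $j$ which is tight at the new point and has $\langle e,v_j\rangle\ne0$.
5. **Output:** a state with $|S|$ larger by one and no larger potential.

We now verify that each step is possible and that the output is as stated.

In step 2, scaling down preserves (9) and does not increase $\Phi$. After the scaling,

$$\sum_tw_t^*\big(1-\langle x,v_t\rangle^2\big)=c_sd=c_s\sum_tw_t\|u_t\|^2\le\sum_tw_t\big(1-\langle x,v_t\rangle^2\big).$$

Since $\Phi$ is affine in the weights, it does not increase along the segment from $w$ to $w^*$. The trace of $A$ equals $d$ on the whole segment. The largest eigenvalue of $A$ is at most $1$ at $w$ and equals $d\ge1$ at $w^*$. By continuity the required point exists, and it satisfies (9).

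In step 3 we have $\langle e,v_t\rangle=\langle e,u_t\rangle$, hence $\sum_tw_t\langle e,v_t\rangle^2=1$. The coefficient of $\xi^2$ in $\Phi(x+\xi e,w)$ therefore vanishes, so $\Phi$ is affine on the line. The same identity shows that some $\langle e,v_t\rangle$ is non-zero. Hence the line meets $K$ in a bounded segment, possibly a single point, which contains $x$. At one of its endpoints $\Phi$ is no larger than at $x$. The indices of $S$ remain tight, because $e\in H_S$.

In step 4, each endpoint of the segment has a tight index $j$ with $\langle e,v_j\rangle\neq0$. Such an index lies outside $S$ and has $u_j\ne0$. Adding it removes the direction $e'=u_j/\|u_j\|$ from $H_S$, and replaces $A(w)$ by its compression to the smaller subspace. The compression is still bounded by $I$. Its trace is smaller by $\langle A(w)e',e'\rangle\le1$. Thus (9) holds for the enlarged set.

Repeating the procedure until $|S|=k$ proves (11). If $\omega\ge k$, we can start from $x=0$, $S=\emptyset$ and weights which are admissible in (8) and have total mass $k$. This state has potential $k$. Therefore, with no restriction on $k/M$,

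$$\omega\ge k\quad\Longrightarrow\quad D_k(\Sigma)\le k. \tag{12}$$

For small $\omega$ we use Gaussian rounding of a semidefinite program. This is a standard tool for problems of the form (3), see [16], [17], but here we cannot afford to lose a constant. We claim that

$$0<q\le1,\quad k-1<M\Pr(|g|\ge q)\quad\Longrightarrow\quad D_k(\Sigma)\le\omega/q^2. \tag{13}$$

Let $w$ range over probability vectors and $X$ over positive semidefinite matrices of unit trace. By (8) and the minimax theorem,

$$\frac1\omega=\min_w\max_X\sum_tw_t\langle Xv_t,v_t\rangle=\max_X\min_t\langle Xv_t,v_t\rangle.$$

Fix an optimal $X$, and put $z=X^{1/2}\mathbf g$ and

$$Q_t=\omega\langle z,v_t\rangle^2-q^2\|z\|^2.$$

This is a quadratic form in $\mathbf g$ with matrix $B_t=\omega yy^T-q^2X$, where $y=X^{1/2}v_t$. Its trace is at least $1-q^2\ge0$. If $B_t=0$, then $Q_t\equiv0$ and $X$ has rank one.

If $B_t\ne0$, then $B_t$ has exactly one positive eigenvalue $\lambda$, since $B_t\preceq\omega yy^T$ and its trace is non-negative. Let $-\nu_i$ be the negative eigenvalues, and put $\nu=\sum_i\nu_i$. From $B_t\succeq-q^2X$ we get $\nu\le q^2$, and from the trace we get $\lambda\ge1-q^2+\nu$. Consequently

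$$q^2\lambda\ge q^2(1-q^2)+q^2\nu\ge\nu.$$

The function $G(s)=\Pr(g^2>s)$ is decreasing and convex on $[0,\infty)$. With independent standard Gaussian variables $g_i$, Jensen's inequality gives

$$\Pr(Q_t>0)=\mathbb E\,G\Big(\sum_i\frac{\nu_i}{\lambda}g_i^2\Big)\ge G(\nu/\lambda)\ge\Pr(|g|\ge q). \tag{14}$$

In both cases $\Pr(Q_t\ge0)\ge\Pr(|g|\ge q)$. Under the hypothesis of (13), the expected number of indices with $Q_t\ge0$ thus exceeds $k-1$. As $z\ne0$ almost surely, there is a non-zero $z$ with at least $k$ such indices. The point $x=\sqrt\omega\,z/(q\|z\|)$ is admissible in (3), which proves (13).

The bound (7) now follows from (12) if $\omega\ge k$, and from (13) with $q=1$ if $\omega<k$. The case of equality is settled in Appendix B.

In geometric terms, suppose that $M$ equal zones cover a sphere at least $m$ times, where $R_0M<m\le M$. Then their angular half-width is at least $\arcsin\big(1/\sqrt{M-m+1}\big)$. For $m<M$, this value is attained only by mutually orthogonal zones.

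For an example with the parameters of [1], take $W=0.5$, $\sigma_J=0.2$ and $R=0.8$, and interleave to depth $M=16$. Then $\gamma=3.125$ and $k=4$. Independent jitter gives the exponent $12.5$, and every other correlation matrix gives less. By (5), Gauss–Markov jitter with $L=10$ gives about $3.6$.

## V. Correlated jitter which beats ideal interleaving

A low rate code fails only if almost all readings are lost. Now an oscillating array has to pass near the correct position twice in every period, however large its amplitude. So an oscillation can protect some of the readings, and we will see that it can do so better than independence.

For integers $h,\ell\ge1$ define

$$\Sigma^{h,\ell}_{st}=\begin{cases}\cos\dfrac{\pi(s-t)}{h\ell}&\text{if }h\text{ divides }s-t,\\[1ex]0&\text{otherwise.}\end{cases} \tag{15}$$

This is the correlation function of a stationary Gaussian process, made of $h$ independent random sinusoids which are sampled in turn. The vectors $v_t$ lie in $h$ mutually orthogonal planes, one for each residue class modulo $h$.

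The case $h=1$, $\ell=M$ is the extremal configuration of the zone theorem and the cosine covariance of [7]. That three correlated Gaussian variables can have a smaller minimal modulus than independent ones, in mean square, is an observation of van Handel, also recorded in [7].

Suppose that $h\ell\le M$. Then the vectors in each plane determine $\ell$ equally spaced lines. Let $x'$ be the component of $x$ in one of the planes. One of the lines makes an angle of at most $\pi/2\ell$ with the normal to $x'$. Hence, if all constraints $|\langle x,v_t\rangle|\ge1$ belonging to this plane are satisfied,

$$\|x'\|^2\ge\frac1{\sin^2(\pi/2\ell)}. \tag{16}$$

Take $M=3h$ and $\ell=3$. By (16), satisfying all three constraints of a plane costs at least $4$. Satisfying two of them costs at least $4/3$, since the two lines meet at $60^\circ$. A plane in which $i$ constraints fail therefore contributes at least $4-8i/3$ to $\|x\|^2$. At most $m-1$ constraints may fail in total, so

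$$D_k(\Sigma^{h,3})\ge4h-\tfrac83(m-1).$$

Using $k=M-(m-1)$ and $m-1<RM$, we obtain

$$D_k(\Sigma^{h,3})-k\ \ge\ \frac{M-5(m-1)}3\ >\ \frac{(1-5R)M}3. \tag{17}$$

Thus **for $R\le1/5$ and $M$ divisible by three, independent jitter is not optimal.** For fixed $R<1/5$ the gain grows linearly with $M$. For other $M\ge3$, the choice $h=\lfloor M/3\rfloor$ gives the same bound less $8/3$. The case $M=3$, $m=1$ shows that the constant $R_0$ in (7) cannot be lowered below $1/3$.

The matrices (15) are singular in these examples, but this is inessential. By continuity, any strict gain persists for $(1-\epsilon)\Sigma^{h,\ell}+\epsilon I$ with small $\epsilon>0$.

Nor does the jitter have to be tailored to $M$. Fix $R<1/5$ and consider a resonant positioning loop with correlation function $\rho^{|s-t|}\cos(\pi(s-t)/3)$, where $\rho<1$. As $\rho\to1$, the costs of satisfying three or two constraints among three consecutive readings tend to $4$ and $4/3$. So for some $\rho<1$, depending only on $R$, independent copies of such a triple still give $D_k>k$ for every $M=3h$. By continuity the same is true of triples placed sufficiently far apart in time. For this jitter, an interleaver which keeps the readings in groups of three beats the ideal one.

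## VI. The best error floor at an arbitrary rate

At the lowest rates the optimum follows at once from the zone theorem. If $R<1/M$, then $k=M$. The zone theorem gives an upper bound, and (16) with $h=1$, $\ell=M$ shows that it is attained:

$$D_M^*=\frac1{\sin^2(\pi/2M)}\sim\frac{4M^2}{\pi^2}. \tag{18}$$

The best exponent is then quadratic in the interleaving depth, while that of ideal interleaving is linear.

We now show that for all $M$ and all $1\le k\le M$, with $m=M-k+1$,

$$\frac1{14}\,\frac Mm\ \le\ \frac{D_k^*}{k}\ \le\ 2\,\frac Mm, \tag{19}$$

and that the lower bound is achieved by stationary jitter. By (2), the ratio $M/m$ lies between $\frac12\min(M,1/R)$ and $\min(M,1/R)$.

For the upper bound put $\theta=m/M$, so that $k-1=(1-\theta)M$. Suppose first that $\theta\ge1/2$. Since $\Pr(|g|<q)<q\sqrt{2/\pi}$, the number $q=\min(1,\theta\sqrt{\pi/2})$ satisfies the hypothesis of (13). Combining (12) and (13), we find

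$$D_k\le\frac k{q^2}=k\max\Big(1,\frac2{\pi\theta^2}\Big)\le\frac{2k}\theta.$$

If $\theta<1/2$, take the unit vector $z$ given by the strong polarization inequality. The $m$-th smallest of the numbers $\langle z,v_t\rangle^2$ is at least $m/M^2$, and it is also the $k$-th largest. By (6), $D_k\le M^2/m$. This is at most $2k/\theta$, because $k>M/2$.

For the lower bound, $\Sigma=I$ suffices if $M\le14m$. Otherwise use (15) with $h=2m-1$ and $\ell=\lfloor M/h\rfloor$. Then $\ell\ge7$, so $\ell\ge\frac78(\ell+1)>\frac{7M}{16m}$. At most $m-1$ constraints may fail, so in at least $m$ of the planes all constraints hold. By (16),

$$D_k(\Sigma^{h,\ell})\ge\frac{4m\ell^2}{\pi^2}>\frac{49}{64\pi^2}\frac{M^2}m>\frac{kM}{14m}.$$

This completes the proof of (19).

The gain from correlations relies on the jitter being one-dimensional, as it is in [1]. Suppose instead that the array is displaced along two axes by independent copies $J,J'$ of the jitter, and that the pulse is $e^{-(J^2+J'^2)/W^2}$. The proof of (4) is unchanged, except that $x$ in (3) becomes a complex vector. Ball's theorem, applied to any $k$ of the $v_t$, then gives $D_k\le k$. In this model independent jitter is optimal at every rate.

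## VII. Conclusion

We have compared all Gaussian correlation structures of the one-axis global jitter channel by the error floor exponent of the best interleaved code. For $RM$ not an integer and $N\ge N_0(M,R)$, the results are as follows.

| Code rate | Largest exponent divided by $\gamma$ | Jitter |
|---|---|---|
| $R\ge0.683$ | exactly $\lceil(1-R)M\rceil$ | independent, uniquely so if $(1-R)M>1$ |
| $R\le1/5$, $M$ divisible by 3 | more than $\lceil(1-R)M\rceil+(1-5R)M/3$ | correlated in triples |
| $R<1/M$ | exactly $1/\sin^2(\pi/2M)$ | one random sinusoid |
| any $R$ | of order $\lceil(1-R)M\rceil\min(M,1/R)$ | stationary, up to a constant factor |

For high rate user data, the first row justifies the usual design goal. At fixed jitter variance, no shaping of the correlations and no choice of interleaver can give a steeper floor than independence. For heavily protected data, a resonance of the positioning loop can be put to use. These statements concern the exponent as $\sigma\to0$ at fixed $M$, and do not compare error rates at a given signal-to-noise ratio.

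For $1/5<R<R_0$ and large $M$ we have determined the optimum only up to a constant factor. We do not know whether independence is optimal there, or whether a single critical rate separates the two regimes. By (12), any correlation matrix which beats independence must have effective dimension $\omega<k$.

## Appendix A. The derivation of (4)

Write $D=D_k(\Sigma)$, and let $F(\tau)$ be the probability that $p(J_t)\le\tau$ for at least $k$ values of $t$. For $\tau<1$, the inequality $p(J_t)\le\tau$ means that $|\langle\mathbf g,v_t\rangle|\ge u$, where $u^2=2\gamma\ln(1/\tau)$.

The event defining $F(\tau)$ therefore implies $\|\mathbf g\|^2\ge u^2D$. It also occurs whenever $\mathbf g$ lies in the unit ball centred at $(u+1)x_*$, where $x_*$ is a minimiser in (3). Hence $\ln F(\tau)=-u^2D/2+O(u)$, that is,

$$F(\tau)=\tau^{\gamma D+o(1)}\qquad(\tau\to0). \tag{20}$$

*The lower bound on the error probability.* Let $3\delta=RM-(m-1)>0$, and choose $\epsilon>0$ with $\frac k2\log_2(1+\epsilon^2)\le\delta$. Reveal the jitter to the decoder, and suppose that $k$ of the amplitudes are at most $\epsilon\sigma$.

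Given the jitter, the channel is memoryless. Each of these $k$ readings carries at most $\frac N2\log_2(1+\epsilon^2)$ bits, and each of the other $m-1$ carries at most $N$ bits. The mutual information is thus at most $N(RM-2\delta)$. For $N\ge1/\delta$, Fano's inequality bounds the conditional error probability from below by $\delta/RM$. Therefore

$${\Pr}^*(SE)\ge\frac\delta{RM}F(\epsilon\sigma). \tag{21}$$

*The upper bound.* Since $RM/m<1$, the Gilbert–Varshamov bound provides $\eta>0$ with the following property. For all large $N$ there is a set of $2^b$ words in $\{0,1\}^N$ such that:

- $b\ge RMN/m$ and $2^b\ge M$;
- every word starts with $\lceil\eta N\rceil$ ones;
- any two words differ in at least $\eta N$ positions.

For two distinct words $a,a'$ of this set and any real $s$,

$$\|a-sa'\|^2\ge\eta N\big[(1-s)^2+\min(1,s^2)\big]\ge\eta N/2. \tag{22}$$

Identify these words with the elements of $GF(2^b)$. Use a Reed–Solomon code of length $M$ and dimension $m$, with one symbol per reading. It has at least $2^{RMN}$ codewords and minimum distance $k$.

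To a codeword $\mathbf a=(a_1,\dots,a_M)$ attach the subspace

$$V_{\mathbf a}=\{(s_1a_1,\dots,s_Ma_M):s\in\mathbb R^M\}.$$

The decoder chooses the codeword whose subspace is nearest to the output $\mathbf r$. It needs no knowledge of the jitter.

Let $\mathbf n$ be the noise vector. If $\mathbf a$ is stored and an error occurs, then for some $\mathbf a'\ne\mathbf a$,

$$\operatorname{dist}(\mathbf r,V_{\mathbf a'})\le\operatorname{dist}(\mathbf r,V_{\mathbf a})\le\sigma\|\mathbf n\|.$$

The noiseless signal is then within $2\sigma\|\mathbf n\|$ of $V_{\mathbf a'}$. By (22), at each of the at least $k$ readings where the two codewords differ,

$$p(J_t)\le\sigma Z,\qquad Z=\|\mathbf n\|\sqrt{8/(\eta N)}.$$

Fix $0<\beta<\gamma D$. By (20), there is $C_\beta$ such that $F(\tau)\le C_\beta\tau^\beta$ for all $\tau>0$. Since $Z$ is independent of the jitter,

$${\Pr}^*(SE)\le\mathbb E\,F(\sigma Z)\le C_\beta\,\sigma^\beta\,\mathbb EZ^\beta. \tag{23}$$

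The moments of $Z$ are bounded uniformly in $N$, because $\|\mathbf n\|^2/N$ is an average of $N$ independent $\chi^2_M$ variables. As $\beta$ can be taken arbitrarily close to $\gamma D$, the estimates (20), (21) and (23) prove (4).

## Appendix B. The case of equality in (7)

Assume that $k\ge2$, $k-1<(1-R_0)M$ and $\Sigma\ne I$. We show that $D_k(\Sigma)<k$. If $\omega<k$, this follows from (13) with $q=1$.

*The case $\omega=k$.* Take $q=1$ and the matrix $X$ from the proof of (13). If $X$ has rank at least two, then (14) holds for every $t$. Some $z$ then satisfies $k\langle z,v_t\rangle^2>\|z\|^2$ for at least $k$ indices, so $D_k<k$.

Otherwise $X=z_0z_0^T$ for a unit vector $z_0$. The point $x=\sqrt k\,z_0$ satisfies $|\langle x,v_t\rangle|\ge1$ for all $t$. Choose a unit vector $e\perp x$ such that $\langle e,v_t\rangle\ne0$ for every $v_t$ not parallel to $x$. Replacing $e$ by $-e$ if necessary, we may assume that at least $M/2$ indices have one of two properties:

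- $\langle e,v_t\rangle$ has the same sign as $\langle x,v_t\rangle$;
- $v_t$ is parallel to $x$, so that $|\langle x,v_t\rangle|=\sqrt k>1$.

For these indices, $|\langle x+\xi e,v_t\rangle|\ge1+c\xi$ for some $c>0$ and all small $\xi>0$. Since $1-R_0<1/3$, we have $M\ge3k-2\ge2k$, so there are at least $k$ such indices. Therefore, for small $\xi>0$,

$$D_k\le\frac{k+\xi^2}{(1+c\xi)^2}<k.$$

*The case $\omega>k$.* Put $\rho_t=\langle v_1,v_t\rangle$, with the vectors numbered so that $\rho_2\ne0$. Take $x=v_1\in K$ and $S=\{1\}$. Then $\|u_t\|^2=1-\rho_t^2$, and for any weights

$$\Phi(v_1,w)=1+\operatorname{tr}A(w). \tag{24}$$

Multiply the optimal weights in (8) by $k/\omega<1$. The resulting weights satisfy $A(w)\preceq(k/\omega)I$ and

$$\operatorname{tr}A(w)=k-\sum_tw_t\rho_t^2\ge k-\frac k\omega>k-1.$$

Scale them down further, so that $\operatorname{tr}A(w)=k-1$. We obtain a state with potential $k$ and with $A(w)\prec I$.

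Suppose that $|\rho_t|=1$ for some $t\ne1$. Then $t$ is tight at $x$, and adding it to $S$ does not change $H_S$. We may therefore scale the weights down until $\operatorname{tr}A(w)=k-2$. By (11) and (24), $D_k\le k-1$.

Suppose finally that $|\rho_t|<1$ for all $t\ne1$. Then $v_1+z\in K$ for all small $z\in H_S$, and the index $1$ stays tight. The gradient of $\Phi$ along $H_S$ at $v_1$ is

$$-2\sum_tw_t\rho_tu_t.$$

We may assume that this vector is non-zero. Indeed, if it vanishes, increase $w_2$ slightly and rescale all the weights to restore $\operatorname{tr}A(w)=k-1$. The inequality $A(w)\prec I$ survives, the potential is still $k$ by (24), and the gradient becomes a non-zero multiple of $\rho_2u_2\ne0$. A small step against the gradient now gives a state with potential less than $k$. By (11), $D_k(\Sigma)<k$.
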